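# REPLACING THE EUCLIDEAN NORM BY AN $L_p$ NORM IN THE OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponents $1<p<\infty$ for which the Euclidean norm on $R^n$, $n\ge2$, is exactly the minimum of a single $p$ norm, with no other term in the objective, under finitely many homogeneous linear constraints. Apart from $p=2$, this happens if and only if $p$ lies outside $[3/2,3]$ and $p-1$ is a fraction $a/b$, in lowest terms, with $\max(a,b)$ odd. Equality constraints suffice if and only if, in addition, both $a$ and $b$ are odd. The latter result determines when a Euclidean space is isometric to a quotient of a subspace of a finite dimensional real $l_p$ space.

## Introduction

Mond and Schechter [10] developed a duality theory for the problem

$$(P)\qquad \text{Minimize } f(x)+\|Sx\|_p\quad\text{subject to } g(x)\ge0 .$$

By putting $p=2$ they recovered an earlier problem of Mond, whose objective contains the square root of a positive semi-definite quadratic form. We ask whether that problem can also be recovered from some other fixed exponent, when new variables and linear constraints may be added.

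Write $|x|$ for the Euclidean norm. An *$L_p$ formulation* on $R^n$ is a triple of real matrices $S,A,M$, of any finite size, such that

$$|x|=\min\{\|Sz\|_p : Az\ge Mx\}\qquad\text{for all } x\in R^n. \tag{1}$$

An *equality formulation* is defined in the same way with the constraints $Az=Mx$.

MAIN THEOREM. *Let $n\ge2$, $1<p<\infty$ and $p\ne2$.*

(i) *There is an $L_p$ formulation on $R^n$ if and only if $p\notin[3/2,3]$ and $p-1=a/b$ for coprime positive integers $a,b$ with $\max(a,b)$ odd.*

(ii) *There is an equality formulation if and only if $p\notin[3/2,3]$ and $p-1$ is a ratio of two odd integers.*

Thus $p=10/3$ admits an equality formulation, and $p=7/2$ admits a formulation only with inequalities. The exponents $8/3$, $3$ and $5$ admit none.

An equality formulation identifies $l_2^n$ with the quotient of $\{Sz: Az\in\operatorname{range}M\}$ by $\{Sz:Az=0\}$. Conversely, an isometry of $l_2^n$ with a quotient of a subspace of some $l_p^N$ gives an equality formulation. The corresponding question for subspaces is classical: $l_2^n$ embeds isometrically in some $l_p^N$ exactly when $p$ is an even integer (Lyubich [8], Lyubich and Vaserstein [9]). Replacing $l_p^N$ by $l_p$ gives no further exponents [4, 7]. By duality, quotients give the conjugates of the even integers. We know of no earlier example outside these two sequences. The exponents in (ii) are dense in $(1,3/2)\cup(3,\infty)$.

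The interval $[3/2,3]$ was found by Langer and Maz'ya [6] as the range in which a fourth order differential operator can be $L_p$ dissipative on nonnegative functions. Their work suggested Theorem 2.1 and Lemma 3.3, although we do not use their theorems. We also borrow the folding construction of Ben-Tal and Nemirovski [2], and we exclude irrational exponents with a theorem of Ax [1].

Section 1 reduces the question to a bilinear identity. Section 2 proves necessity, and Sections 3 and 4 prove sufficiency. The existence proofs use separation and give no bound on the size of the matrices.

## 1. A bilinear identity

Put $\lambda=p-1$ and $t^{\langle\lambda\rangle}=|t|^\lambda\operatorname{sgn}t$. Operations of this kind act on vectors coordinatewise. For a nonempty open subset $\Omega$ of the unit sphere of $R^n$ and a map $\xi:\Omega\to R^N$, consider the identity

$$\xi(x)\cdot v(y)=x\cdot y\quad(x,y\in\Omega),\qquad\text{where } v=\xi^{\langle\lambda\rangle}. \tag{2}$$

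Taking $y=x$ gives $\|\xi(x)\|_p=\|v(x)\|_q=1$, where $q$ is conjugate to $p$. Interchanging $\xi$ and $v$ turns a solution for $p$ into a solution for $q$.

LEMMA 1.1. *If (2) has a solution, there is an $L_p$ formulation on $R^n$. If $\Omega$ is the whole sphere, there is an equality formulation.*

PROOF. Let $E$ be the span of the vectors $\xi(x)$. Since $\Omega$ spans $R^n$, there is a linear map $T:E\to R^n$ with $T\xi(x)=x$ and $\zeta\cdot v(y)=T\zeta\cdot y$. By Hölder's inequality,

$$|w|=\min\{\|\zeta\|_p:\zeta\in E,\ T\zeta=w\} \tag{3}$$

whenever $w$ is a nonnegative multiple of a point of $\Omega$. This proves the second assertion.

For the first, assume that $e_1\in\Omega$. Choose a polyhedral cone $Q$, with $e_1$ in its interior, whose unit vectors lie in $\Omega$. For a unit vector $c$, the linear constraints

$$w-x\in Rc,\qquad c\cdot w\ge\pm\, c\cdot x$$

imply $|w|\ge|x|$. They allow $w$ to be whichever of $x$ and its reflection in $c^\perp$ satisfies $c\cdot w\ge0$. A fixed chain of $k+1$ such folds in the $(1,j)$ plane can bring the polar angle in that plane into $[0,2^{-k}\pi]$.

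Apply these chains for $j=2,\dots,n$ in turn, with $k$ large. Every $x$ can then be carried to some $w\in Q$ with $|w|=|x|$, and every permitted $w$ has $|w|\ge|x|$. Adjoining the folds and the constraint $w\in Q$ to (3) gives (1). ∎

LEMMA 1.2. *Suppose there is an $L_p$ formulation for some $n\ge2$. Then there is a continuous map $\xi:R\to R^N$ such that*

$$\xi(t)\cdot v(t')=\cos(t-t'),\qquad v=\xi^{\langle\lambda\rangle}, \tag{4}$$

*for $t,t'$ in an open interval. If $p$ is rational, $\xi$ is a semialgebraic function of $(\cos t,\sin t)$. Moreover:*

(a) *After shrinking the interval, deleting zero coordinates and changing signs, all the $\xi_i$ are positive and analytic on the interval.*

(b) *For an equality formulation, the original map satisfies (4) for all real $t,t'$, and $\xi(t+\pi)=-\xi(t)$.*

PROOF. Restrict $x$ to a plane. For each unit vector $x$ choose an optimal $z$ in (1) and put $\xi(x)=Sz$. By strict convexity $\xi(x)$ is unique. It is continuous because the cone $\{(x,Sz):Az\ge Mx\}$ is closed, and it is semialgebraic when $p$ is rational.

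Since the constraints are linear, the Kuhn-Tucker conditions apply (see [10, Theorem 3.1]). They give $y\ge0$ with $A^Ty=S^Tv(x)$ and $y\cdot(Az-Mx)=0$. If $\tilde z$ is optimal for $\tilde x$, then

$$|\tilde x|\ge v(x)\cdot S\tilde z=y\cdot A\tilde z\ge y\cdot M\tilde x,$$

with equality throughout at $\tilde x=x$. Hence $M^Ty=x$. If $\tilde z$ and $z$ have the same active constraints, it follows that $\xi(\tilde x)\cdot v(x)=\tilde x\cdot x$.

One of the finitely many active sets occurs densely in some arc, and continuity gives (4) there. For an equality formulation every constraint is active, and uniqueness shows that $\xi$ is odd. This proves (b).

For (a), shrink the interval until each coordinate either vanishes identically or has no zero. Delete the former and make the latter positive. Now $\xi(x)$ solves (3), and $\sum|\zeta_i|^p$ is analytic with positive definite Hessian at $\xi(x)$. The implicit function theorem shows that $\xi$ is analytic. ∎

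## 2. Necessary conditions

In this section $p\ne2$ and an $L_p$ formulation is assumed to exist for some $n\ge2$. In the first three theorems $\xi$ is as in Lemma 1.2(a), and $h=\log\xi$.

THEOREM 2.1. *The exponent $p$ lies outside $[3/2,3]$.*

PROOF. Put $X=h'$, $Y=h''$ and $\langle\phi\rangle=\sum\xi_i^p\phi_i$, so that $\langle1\rangle=1$. Differentiating (4) up to twice in each variable and setting $t'=t$ gives

$$\lambda\langle X^2\rangle=1,\qquad\langle Y+X^2\rangle=-1,\qquad\langle X(Y+X^2)\rangle=\langle X(Y+\lambda X^2)\rangle=0,$$

$$\lambda\langle(Y+X^2)(Y+\lambda X^2)\rangle=1. \tag{5}$$

As $\lambda\ne1$, we have $\langle X^3\rangle=0$ identically. Its derivative is $\langle3X^2Y+pX^4\rangle=0$. Thus $Z=Y+pX^2/3$ satisfies $\langle X^2Z\rangle=0$ and $\langle Z\rangle=-2p/(3\lambda)$.

If $3/2\le p\le3$, then (5) and the Cauchy-Schwarz inequality give the contradiction

$$\frac1\lambda=\langle Z^2\rangle+\frac{(3-p)(2p-3)}9\langle X^4\rangle\ge\frac{4p^2+(3-p)(2p-3)}{9\lambda^2}=\frac1\lambda+\frac{2p^2}{9\lambda^2}.\qquad∎$$

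We next use the following case of [1, Theorem 3].

THEOREM (Ax). *Let $f_1,\dots,f_r$, $r\ge1$, be analytic functions of one variable, linearly independent over the rationals modulo constants. Then the field generated over the complex numbers by the $f_j$ and the $\exp f_j$ has transcendence degree at least $r+1$.*

THEOREM 2.2. *The exponent $p$ is rational.*

PROOF. Let $V\subseteq R^N$ be the smallest subspace defined over the rationals that contains all $h'(t)$. Let $\Gamma\subseteq R^{2N}$ be the smallest such subspace containing all $(h'(t),\lambda h'(t))$. Both projections of $\Gamma$ equal $V$. Put

$$\Lambda=\{(\alpha,\lambda\alpha):\alpha\in R^N\},\qquad k=\dim\operatorname{span}_t\,h'(t)\le\dim(\Gamma\cap\Lambda).$$

Let $\mathcal Y$ be the Zariski closure of the curve $(\xi(t),v(t))$. It is irreducible and defined over the reals. Modulo constants, the functions $h_i,\lambda h_i$ have rank $\dim\Gamma$ over the rationals and rank $k$ over the reals. Ax's theorem therefore gives

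$$\dim\mathcal Y\ge\dim\Gamma+1-k. \tag{6}$$

By (4), the point $x=(\cos t,\sin t)$ is a linear function of $\xi(t)$. So $x$ extends to $\mathcal Y$. By Zariski density, $x\cdot x=1$ on $\mathcal Y$, and $\xi(P)\cdot v(Q)=x(P)\cdot x(Q)$ for $P,Q\in\mathcal Y$.

Choose a point of the curve at which $\mathcal Y$ is smooth. Let $L$ be the real tangent space there, in the coordinates $(\log\xi,\log v)$. Each rational equation of $\Gamma$ gives a monomial equation of $\mathcal Y$, so $L\subseteq\Gamma$. Differentiating in $P$ and in $Q$ gives

$$\sum\xi_i^p\alpha_i\tilde\beta_i=dx(\alpha,\beta)\cdot dx(\tilde\alpha,\tilde\beta)\qquad\text{for }(\alpha,\beta),(\tilde\alpha,\tilde\beta)\in L.$$

The kernel $L_0$ of $dx$ has codimension one in $L$. Let $L_1,L_2\subseteq V$ be its two projections. In the inner product with weights $\xi_i^p$, they are orthogonal to each other and to $h'\ne0$. Consequently

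$$\dim L_1+\dim L_2<\dim V, \tag{7}$$

and $L_0\cap\Lambda=0$. Together with (6) this gives

$$\Gamma=L_0\oplus(\Gamma\cap\Lambda). \tag{8}$$

Define $Z_0=0$ and $Z_{j+1}=\{\beta:(\alpha,\beta)\in\Gamma\text{ for some }\alpha\in Z_j\}$. These rational subspaces increase to a limit $Z$. On $V/Z$ the relation $\Gamma$ induces a rational linear map $\Theta$, which is surjective and hence invertible. Let $d=\dim\ker(\Theta-\lambda)$.

Suppose that $\lambda$ is irrational. Then $2d\le\dim V/Z$, because either $d=0$ or $\lambda$ has another algebraic conjugate, whose eigenspace has the same dimension.

By (8), $L_0$ is isomorphic to $\{\beta-\lambda\alpha:(\alpha,\beta)\in\Gamma\}$. This space contains every $Z_j$, by induction, and its image in $V/Z$ is the range of $\Theta-\lambda$. Hence $\dim L_0=\dim V-d$.

The images of $L_1$ and $L_2$ in $V/Z$ correspond under $\Theta$, so they have the same dimension $l$. By (8), $l\ge\dim V/Z-d\ge d$. The kernel of the map $L_0\to V/Z$ lies in $(L_1\cap Z)\times(L_2\cap Z)$. Therefore

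$$\dim L_1+\dim L_2\ge(\dim L_0-l)+2l\ge\dim V,$$

contrary to (7). ∎

From now on $\lambda=a/b$ in lowest terms.

THEOREM 2.3. *The larger of $a$ and $b$ is odd.*

PROOF. With $s_i=\xi_i^{1/b}>0$, identity (4) reads

$$\sum s_i(t)^bs_i(t')^a=\cos(t-t').$$

This is symmetric in $a$ and $b$, so suppose that $a>b$ and that $a$ is even.

The $s_i$ generate a finite extension of $R(\tau)$, where $\tau=\tan(t/2)$. Choose a primitive element $w=\sum c_is_i$ with real $c_i$. Let $F(\tau,\cdot)$ be its minimal polynomial, and write $s_i=F_i(\tau,w)$ with $F_i\in R(\tau)[w]$. We omit the finitely many $\tau$ at which a coefficient has a pole or $F$ has a multiple root.

Let $t'$ be any remaining angle, with $\tau'=\tan(t'/2)$. Let $w'$ be a real root of $F(\tau',\cdot)$, and put $\sigma_i=F_i(\tau',w')$. Identities in the field persist at $(\tau',w')$. Thus $w'=\sum c_i\sigma_i$, and for $t$ in the original interval

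$$\sum s_i(t)^b\sigma_i^a=\sum\sigma_i^bs_i(t)^a=\cos(t-t'). \tag{9}$$

First take $t'=t$ and put $r_i=\sigma_i/s_i(t)$. By (9),

$$\sum s_i(t)^{a+b}\,(br_i^a-ar_i^b+a-b)=0.$$

Since $a$ is even and $b$ is odd, $br^a-ar^b+a-b>0$ for every real $r\ne1$. Hence $\sigma=s(t)$. So $F(\tau,\cdot)$ has exactly one real root, and its degree is odd.

A real root therefore exists also for some $t'$ with $\cos(t-t')<0$. But the first sum in (9) is nonnegative, a contradiction. ∎

THEOREM 2.4. *If there is an equality formulation, then $a$ and $b$ are both odd.*

PROOF. Take $\xi$ as in Lemma 1.2(b). Interchanging $\xi$ and $v$ if necessary, assume $p>2$. Fix any point of the line and call it $0$. For small $t>0$, the functions $\xi(\pm t)$ and $v(\pm t)$ have convergent Puiseux series. Obtain $\tilde\xi(t)$ and $\tilde v(t)$ from the series of $\xi(-t)$ and $v(-t)$ by replacing each $t^\kappa$ with $e^{i\pi\kappa}t^\kappa$.

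Put $\alpha=\xi-\tilde\xi$ and $\beta=v-\tilde v$. Analytic continuation of (4) gives, for all real $t'$,

$$\alpha(t)\cdot v(t')=0,\qquad\xi(t')\cdot\beta(t)=0,\qquad\overline{\alpha(t)}\cdot\beta(t)=0. \tag{10}$$

We claim that $\alpha=\beta=0$. Ignore coordinates for which $\xi_j$ and $\tilde\xi_j$ both vanish identically. For the others let $k_j$ be the smaller of their two orders at $0$, and put

$$X_j=t^{k_j(p-2)/2}\alpha_j,\qquad Y_j=t^{-k_j(p-2)/2}\beta_j.$$

Both are $O(t^{k_jp/2})$. If the claim fails, write the least order occurring among the $X_j$ and $Y_j$ as $kp/2$. We distinguish three kinds of coordinates.

If $k_j>k$, then $X_j$ and $Y_j$ are $o(t^{kp/2})$, and $\alpha_j=o(t^k)$.

If $k_j<k$, then $\alpha_j=o(t^k)$, because $p>2$. Also $\tilde\xi_j/\xi_j$ and $\tilde v_j/v_j$ tend to $1$. The relation $v_j^{2b}=\xi_j^{2a}$ survives continuation, so $\tilde v_j/v_j=(\tilde\xi_j/\xi_j)^\lambda$ with the principal branch. Expanding at $1$ gives, for some $\theta_j>0$,

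$$Y_j=(\theta_j+o(1))X_j,\qquad\lambda v_j\alpha_j-\xi_j\beta_j=O(|X_j|^2). \tag{11}$$

Finally let $J=\{j:k_j=k\}$. Let $c,d\in R^J$ be the coefficients of $t^k$ in $\xi(t)$ and $\xi(-t)$, and put $\sigma=e^{i\pi k}$. The coefficient of $t^k$ in $\alpha$ is supported on $J$ and equals $c-\sigma d$. Letting $t'\to0$ from either side in (10) shows that it is orthogonal to both $c^{\langle\lambda\rangle}$ and $d^{\langle\lambda\rangle}$. If $J$ is nonempty, this forces $\sigma$ to be real, and strict monotonicity of $t^{\langle\lambda\rangle}$ then gives $c=\sigma d$. Hence for $j\in J$ we have $c_j\ne0$ and

$$X_j=o(t^{kp/2}),\qquad\beta_j=(1-\omega)c_j^{\langle\lambda\rangle}t^{k\lambda}+o(t^{k\lambda}),\qquad\omega=\sigma e^{i\pi k\lambda}.$$

Now $\sum\overline{X_j}Y_j=0$ by (10). With (11), this shows that $X_j$ and $Y_j$ are $o(t^{kp/2})$ also when $k_j<k$. The least order must therefore be attained in $J$, so $J$ is nonempty and $\omega\ne1$. But (10) and (11) then give the contradiction

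$$0=\lambda v\cdot\alpha-\xi\cdot\beta=-(1-\omega)\,t^{kp}\sum_{j\in J}|c_j|^p+o(t^{kp}).$$

The claim follows, at every point of the line.

In particular, a nonzero coordinate of $\xi$ cannot vanish on an interval. Since $\xi(t+\pi)=-\xi(t)$, it changes sign at an isolated zero, say of order $\kappa$. Comparing leading coefficients in $\tilde\xi=\xi$ and $\tilde v=v$ gives $e^{i\pi\kappa}=e^{i\pi\kappa\lambda}=-1$. So $\kappa$ and $\kappa\lambda$ are odd integers. ∎

## 3. Two cones of polynomials

By the symmetry of (2) we may assume from here on that $a>b$. For a function $s$, write

$$[s](x,y)=s(x)^bs(y)^a.$$

Let $C$ be the set of polynomials $K(\rho)$ such that, on the unit sphere of every $R^n$, the kernel $K(x\cdot y)$ is a finite sum $\sum[s_i]$ with polynomials $s_i$. Define $C_+$ in the same way, with the $s_i$ positive on the sphere.

Both sets are convex cones closed under multiplication. They are also closed under $K\mapsto K\circ\phi$ when $\phi$ is a polynomial with nonnegative coefficients and $\phi(1)=1$. Indeed, tensor powers give a polynomial map $\Phi$ into a unit sphere with $\phi(x\cdot y)=\Phi(x)\cdot\Phi(y)$.

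Let $\gamma$ be a standard normal variable, let $H_k$ be the orthonormal Hermite polynomials, and put $\widehat F(k)=\mathbf E\,F(\gamma)H_k(\gamma)$. For the standard facts about these used below, see [3]. Define

$$K_s(\rho)=\sum_k\widehat{s^b}(k)\,\widehat{s^a}(k)\,\rho^k.$$

If $s$ is a polynomial in one variable and $G$ is a standard normal vector, then

$$K_s(x\cdot y)=\mathbf E\,s(G\cdot x)^bs(G\cdot y)^a,\qquad K_s^{(j)}(1)=\mathbf E\,(s^b)^{(j)}(\gamma)\,(s^a)^{(j)}(\gamma). \tag{12}$$

A mean in a finite dimensional space is a finite convex combination of the values averaged. Hence $K_s\in C$, and $K_s\in C_+$ if $s>0$.

A point $e$ of a convex cone is *internal* if, for every $f$ in the ambient space, both $ce+f$ and $ce-f$ lie in the cone for some $c>0$. In that case the Hahn-Banach theorem gives, for each $f$ outside the cone, a linear functional $m$ which is nonnegative on the cone and satisfies $m(e)=1$ and $m(f)\le0$.

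We write $u=1-\rho$.

LEMMA 3.1. *For some $\varepsilon\in(0,1)$, the polynomial $e=1-\varepsilon u$ is an internal point of $C_+$ in $R[\rho]$.*

PROOF. Let $f(t)=(t^2-1)^2$ and $2\le j\le4b$. We first show that $(f^b)^{(j)}(f^a)^{(j)}$ takes both signs.

By Rolle's theorem, for $j\le2l$ the $j$th derivative of $(t^2-1)^l$ has exactly $\min(j,2l-j)$ zeros in $(-1,1)$, all simple. If $j>2b$, this number differs for $l=2b$ and $l=2a$. If $j\le2b$, comparison of the two leading coefficients shows that the sum of the squares of these zeros is $j(j-1)/(2l-1)$, which again differs. In either case one factor has a simple zero at which the other does not vanish.

Apply (12) to $s(t)=f(t_0+\delta t)+\eta$, with suitable $t_0$ and small $\delta,\eta>0$. For each $j$ with $2\le j\le4b$ we obtain elements of $C_+$, of degree at most $4b$, whose coefficient of $u^j$ has either prescribed sign.

Let $V_d$ denote the polynomials of degree at most $d$. The cone $C_+\cap V_{4b}$ maps onto $V_{4b}/V_1$. Otherwise some nonzero functional $m$ on $V_{4b}$, vanishing on $V_1$, would be nonnegative on this cone. Let $j$ be least with $m(u^j)\ne0$. The substitution $u\mapsto tu$, $0<t\le1$, preserves $C_+$. Letting $t\to0$, we would find that the coefficient of $u^j$ cannot take both signs.

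By Hölder's inequality every $K\in C_+$ satisfies $0\le K(\rho)\le K(1)$ on $[-1,1]$, so $K'(1)\ge0$. For $s=1+t^2$ we have $K_s\in V_{4b}$ and $K_s'(1)>0$. Add to $K_s$ an element of $C_+$ congruent to $-K_s$ modulo $V_1$. After normalizing, we get $1-2\varepsilon u\in C_+$ with $0<\varepsilon<1$. Since also $1\in C_+$, the point $e=1-\varepsilon u$ is internal within $V_1$, and hence within $V_{4b}$.

We finish with a device from the theory of archimedean semirings [5]. Call $f$ bounded if $ce\pm f\in C_+$ for some $c>0$. The bounded polynomials form a vector space containing $1$, $u$ and $e^2$. They are closed under products, because

$$(ce+f)(ce\pm g)+(ce-f)(ce\mp g)=2c^2e^2\pm2fg.$$

So every polynomial is bounded. ∎

LEMMA 3.2. *On the unit sphere of $R^n$, let $W$ be the span of the kernels $[s]$ with $s$ a polynomial. Then $e(x\cdot y)$ is an internal point, in $W$, of the cone generated by the $[s]$ with $s>0$.*

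PROOF. Since $[s+c]$ is a polynomial in the constant $c$, the kernels with $s>0$ span $W$. For such $s$, the average of $[s]$ over the orthogonal group is a polynomial $K(x\cdot y)$. It lies in the relative interior of the convex hull of the orbit, so $K(x\cdot y)-\eta[s]$ is in the cone for some $\eta>0$. By Lemma 3.1, so is $(ce-K)(x\cdot y)$ for some $c$. Adding the two proves the lemma. ∎

We shall also need functions $s$ which are not polynomials. Consider the algebra of power series for which all the norms $\|K\|_{(r)}=\sum(1+k)^r|K_k|$, $r=1,2,\dots$, are finite. Closures will be taken in this algebra.

Call $s$ *tame* if it is smooth and each of its derivatives has polynomial growth. Polynomials are dense in every Gaussian Sobolev space of finite order and finite exponent. Also, for integers $r\ge0$,

$$\|F\|_{H^r}^2=\sum_k(1+k)^r\widehat F(k)^2\asymp\sum_{j\le r}\mathbf E\,F^{(j)}(\gamma)^2. \tag{13}$$

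Hölder's inequality now gives two facts. If $s$ is the square of a tame function, then $K_s\in\overline{C_+}$. If $a,b$ are odd and $s$ is tame and odd, then $K_s$ is a limit of odd elements of $C$.

For a series $\phi$ in the algebra with nonnegative coefficients and $\phi(1)=1$, convexity gives $\|\phi^j\|_{(r)}\le(1+j)^r\|\phi\|_{(r)}$. Hence $\|K\circ\phi\|_{(r)}\le\|K\|_{(r)}\|\phi\|_{(r)}$. By approximation, composition with $\phi$ preserves $\overline{C_+}$.

LEMMA 3.3. *Let $p>3$. If $m$ is a linear functional on $R[\rho]$ which is nonnegative on $C_+$, then $m(\rho^k)=o(k^2)$.*

PROOF. Put $\nu_k=m(e(\rho^k))\ge0$. It suffices to show that $\nu_k=o(k^2)$. Compose $ce-u^2\in C_+$ with $(\rho^i+\rho^j)/2$ and apply $m$. This gives

$$\nu_0-\nu_i-\nu_j+\tfrac14(\nu_{2i}+2\nu_{i+j}+\nu_{2j})\le\tfrac12c\varepsilon(\nu_i+\nu_j),$$

and therefore

$$\nu_{i+j}\le c_1(\nu_i+\nu_j). \tag{14}$$

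Thus $\nu_k$ grows at most polynomially. So $m$ extends continuously to the algebra and is nonnegative on $\overline{C_+}$.

Since $p>3$, we can choose $\theta$ slightly larger than $1/\lambda$ so that $0<\theta<1<\lambda\theta<2$ and $p\theta<3/2$. Take $s(t)=(t^2+\delta)^{\theta/b}$ with $0<\delta\le1$.

For $0<\sigma<1$ we have $w^\sigma=\Gamma(-\sigma)^{-1}\int_0^\infty(e^{-\tau w}-1)\tau^{-\sigma-1}d\tau$. The same holds for $1<\sigma<2$ with $\tau w$ added inside the bracket. The Hermite generating function then shows that, for $j\ge2$, the coefficient of $H_{2j}$ in $(t^2+\delta)^\sigma$ is

$$\frac{(-1)^j\sqrt{(2j)!}}{2^jj!\,\Gamma(-\sigma)}\int_0^\infty e^{-\tau\delta}\frac{(2\tau)^j}{(1+2\tau)^{j+1/2}}\,\tau^{-\sigma-1}\,d\tau.$$

Since $\Gamma(-\theta)<0<\Gamma(-\lambda\theta)$, we get

$$K_s=\kappa_0+\kappa_1\rho^2-\sum_{j\ge2}\kappa_j\rho^{2j},\qquad\kappa_j>0\quad(j\ge2).$$

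As $\delta\downarrow0$, $\kappa_1$ stays bounded and each $\kappa_j$ with $j\ge2$ increases. Restricting the integrals to $j\le\tau\le2j$ shows that the limit of $\kappa_j$ is at least a constant times $j^{-3/2-p\theta}\ge j^{-3}$. We may therefore fix $\delta$ and $J$ so that

$$\sum_{j=2}^Jj^2\kappa_j>|\kappa_1|. \tag{15}$$

Put $N(t)=m(e(\exp(-tu)))=\sum_k\nu_k\exp(-t)\,t^k/k!\ge0$. Applying $m$ to $K_s(\exp(-tu/2))\in\overline{C_+}$ gives

$$\sum_{j=2}^J\kappa_jN(jt)\le|\kappa_1|N(t)+c_2\qquad(t>0).$$

Let $I(T)=\int_1^TN(t)t^{-3}dt$. Integration yields

$$\Big(\sum_{j=2}^Jj^2\kappa_j\Big)\big(I(T)-I(J)\big)\le|\kappa_1|I(T)+c_3.$$

By (15), $I$ is bounded, and hence $\sum_{k\ge1}\nu_kk^{-3}<\infty$. Averaging (14) over $i+j=k$ now gives $\nu_k\le c_4k^{-1}\sum_{i<k}\nu_i=o(k^2)$. ∎

## 4. Sufficient conditions

In this section $p>3$, that is, $a>2b$.

THEOREM 4.1. *If $a$ and $b$ are odd, then $\rho\in C$. Hence (2) has a solution on the whole sphere, for every $n$.*

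PROOF. The second statement follows from the first by taking $\xi_i=s_i^b$ and $v_i=s_i^a$.

Let $O_1=K_s$ for $s(t)=t$. This is an odd polynomial of degree $b$, with positive coefficients in the odd degrees. If $b=1$ we are finished, so let $b>1$.

For all but finitely many $t\in(0,1)$, the polynomial $O_2=O_1(t\rho+(1-t)\rho^3)$ shares no root with $O_1$ other than the simple root $0$. Here we use $O_1(\pm1)\ne0$. Every odd polynomial then has the form $O_1f_1(\rho^2)+O_2f_2(\rho^2)$. So $(O_1+O_2)e(\rho^2)$ is an internal point of the cone of odd elements of $C$, within the space of odd polynomials.

Suppose $\rho\notin C$. Then there is a nonzero functional $m$ on the odd polynomials, nonnegative on that cone, with $m(\rho)\le0$. Write $\mu_k=m(\rho^k)$ for odd $k$. Lemma 3.3 applies to both functionals $f\mapsto m(O_if(\rho^2))$. Writing $\rho$ in terms of $O_1$ and $O_2$, we conclude that $\mu_k=O(k^2)$.

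We claim that for every odd polynomial $F$ whose real zeros are simple,

$$\sum_k\mu_k\,\widehat F(k)\,\widehat{F^{\langle\lambda\rangle}}(k)\ge0. \tag{16}$$

Let $\chi$ be smooth and even, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. The function $s_\delta=F^{\langle1/b\rangle}\chi(F/\delta)$ is tame and odd, so $m(K_{s_\delta})\ge0$.

The differences $s_\delta^b-s_{\delta/2}^b$ and $s_\delta^a-s_{\delta/2}^a$ are supported on a bounded set of measure $O(\delta)$. Their $r$th derivatives are $O(\delta^{1-r})$ and $O(\delta^{\lambda-r})$ respectively. By (13),

$$\|s_\delta^b-s_{\delta/2}^b\|_{H^r}=O(\delta^{3/2-r}),\qquad\|s_\delta^a-s_{\delta/2}^a\|_{H^r}=O(\delta^{\lambda+1/2-r}).$$

Hölder's inequality extends these bounds from integers to all real $r\ge0$. Because $\lambda>2$, we can choose positive $\sigma<3/2$ and $\tau<\lambda+1/2$ with $\sigma+\tau=4$. Along $\delta=2^{-l}$ we then have $s_\delta^b\to F$ in $H^\sigma$ and $s_\delta^a\to F^{\langle\lambda\rangle}$ in $H^\tau$. Since $\mu_k=O(k^2)$, the Cauchy-Schwarz inequality lets us pass to the limit. This proves (16).

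Taking $F(t)=t$ gives $\mu_1\ge0$, so $\mu_1=0$. Now let $k\ge3$ be odd and $F=t+\eta H_k$. Its zeros are simple for all but finitely many $\eta$, and (16) becomes

$$\eta\,\mu_k\,\widehat{F^{\langle\lambda\rangle}}(k)\ge0.$$

As $\eta\to0$ the last factor tends to

$$\mathbf E\,\gamma^{\langle\lambda\rangle}H_k(\gamma)=\frac{(\lambda-1)(\lambda-3)\cdots(\lambda-k+2)}{\sqrt{k!}}\ \mathbf E|\gamma|^{\lambda+1}.$$

This is nonzero because $\lambda$ is not an integer. Using both signs of $\eta$ gives $\mu_k=0$. Thus $m=0$, a contradiction. ∎

There remains the case in which $a$ is odd and $b$ is even. By Theorem 2.4 we can only hope to solve (2) locally.

Write the points of the unit sphere of $R^n$ as $(X_0,X)$ with $X\in R^{n-1}$, and let $o=(1,0)$. We use $X$ as a local coordinate at $o$, and $Y$ for the same coordinate of a second point. Put $U=|X-Y|^2$.

Let $\mathcal R$ be the ring of polynomial functions on the sphere and $I$ the ideal of $o$. Let $\Delta\subset\mathcal R\otimes\mathcal R$ be the ideal of the diagonal. Let $\mathcal K\subset W$ be the cone generated by the $[s]$ with $s(o)>0$. For $h\in\mathcal R$ put

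$$Dh=h\otimes1+\lambda\,(1\otimes h),\qquad\delta h=h\otimes1-1\otimes h.$$

LEMMA 4.1. $W=D\mathcal R+\Delta^2$.

PROOF. The kernel $[s]-D(s^{a+b})/p$ is divisible by $(\delta s)^2$, which gives one inclusion.

For the other, note that $W$ is a ring. It contains $Dh$, since $bDh$ is the coefficient of $t$ in $[1+th]$. The identities

$$\lambda\,\delta h\,\delta k=pD(hk)-Dh\,Dk,$$

$$(1-\lambda)\,\delta f\,\delta h\,\delta k=\big(Df\,\delta h+Dh\,\delta f-p\,\delta(fh)\big)\,\delta k,$$

$$p\,(f\otimes1)\,\delta h\,\delta k=(Df+\lambda\,\delta f)\,\delta h\,\delta k$$

show in turn that their left sides lie in $W$. The kernels $(f\otimes1)\,\delta h\,\delta k$ span $\Delta^2$. ∎

LEMMA 4.2. *Let $a$ be odd and $b$ even. Let $m$ be a nonzero linear functional on $W$, nonnegative on $\mathcal K$, with $m(1)=0$. Then $m(D\mathcal R)=0$ and $m(U)<0$.*

PROOF. The function $t\mapsto m([1+th])$ has a local minimum at $0$, so $m(Dh)=0$. We prove the other assertion in three steps.

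*Step 1: $m$ vanishes on $W\cap(I^N\otimes I^N)$ for some $N$.* Let $h\in I$. By continuity $m([h])\ge0$ and $m([-h])\ge0$. Since $a+b$ is odd, $[-h]=-[h]$, so $m([h])=0$. Replacing $h$ by $hs$ gives $m([h]W)=0$.

Let $\mathcal J$ be the ideal of $\mathcal R\otimes\mathcal R$ generated by these $[h]$. By Lemma 4.1, $m(\mathcal J\Delta^2)=0$. The complex zero set of $\mathcal J$ is $\{x=o\}\cup\{y=o\}$, so $\mathcal J$ contains a power of $I\otimes I$ by the Nullstellensatz. The Artin-Rees lemma then gives an $l$ with

$$\Delta^2\cap(I^l\otimes I^l)\subseteq\mathcal J\Delta^2.$$

Take $N=(a+b)l$ and $K\in W\cap(I^N\otimes I^N)$. By polarization, the restriction of $K$ to the diagonal is a sum $\sum f_jh_j^{a+b}$ with $h_j\in I^l$. The kernel $K-\sum[h_j]Df_j/p$ lies in $W$ and vanishes on the diagonal, so it lies in $\Delta^2$ by Lemma 4.1. It also lies in $I^l\otimes I^l$. Hence $m(K)=0$.

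Extend $m$ linearly to $\mathcal R\otimes\mathcal R$ so that it vanishes on $I^N\otimes I^N$.

*Step 2: $m$ depends only on finitely many Taylor coefficients at $(o,o)$.* Let $f(o)>0$ and $g\in I^N$. The polynomial $t\mapsto m([f+tg])$ is nonnegative on the whole line. Its degree is at most $a$, and its coefficient of $t^a$ is $m(f^b\otimes g^a)$. As $a$ is odd, this coefficient vanishes. Polarization gives $m(\mathcal R\otimes I^{aN})=0$.

Now take $g\in I^{aN}$. The same polynomial has degree at most $b$, so $m(g^b\otimes f^a)\ge0$. At $f=1$ this equals $m(D(g^b))-\lambda\,m(1\otimes g^b)=0$. Varying $f$ near $1$ gives $m(g^b\otimes\mathcal R)=0$. Hence $m(I^{abN}\otimes\mathcal R)=0$, which completes the step.

*Step 3.* We may now apply $m$ to smooth germs in $(X,Y)$. Write $m=\sum m_r$, where $m_r$ acts on the Taylor terms of total degree $r$. Let $r$ be least such that $m_r([s])\ne0$ for some positive germ $s$. Then $r>0$, since $m(1)=0$. Replacing $s(X)$ by $s(tX)$ and letting $t\to0$ from either side shows that $r$ is even and that $m_r([s])\ge0$ for all positive germs.

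Suppose $r\ge4$. Let $\Phi(X)$ be the unit vector in the direction of $(X^{\otimes k}/\sqrt{k!})_{0\le k\le r}$. The kernel $G=\Phi(X)\cdot\Phi(Y)$ agrees with $\exp(-U/2)$ through degree $r$, so

$$m_r(G^k)=k^{r/2}m_r(G).$$

The functional $f\mapsto m_r(f(G))$ is nonnegative on $C_+$. Lemma 3.3 therefore forces $m_r(G)=0$, and so $m_r(e(G))=0$. By Lemma 3.2, $m_r([s\circ\Phi])=0$ for every polynomial $s$. Since $\Phi$ is an immersion at $0$, the functions $s\circ\Phi$ realize every Taylor polynomial of degree $r$. This contradicts the choice of $r$.

Hence $r=2$. As before, $m_2(Dh)=0$ for all $h$. For a linear function $h$ of $X$, expansion then gives

$$0\le m_2([1+h])=-\tfrac12ab\;m_2((\delta h)^2).$$

The same expansion shows that $m_2([s])$ depends only on the value and the linear part of $s$ at $0$. So the inequality is strict for some $h$. Taking the trace of this quadratic form in $h$ gives $m(U)=m_2(U)<0$. ∎

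THEOREM 4.2. *If $a$ is odd and $b$ is even, then for every $n\ge2$ the identity (2) has a solution on some nonempty open subset of the sphere.*

PROOF. For $\eta>0$ put

$$w=1+\eta^2|X|^2,\qquad P(X)=(1-\eta^2|X|^2,\ 2\eta X)/w.$$

The map $P$ is a stereographic parametrization of the unit sphere, and

$$K_\eta:=[w]\;P(X)\cdot P(Y)=[w]-2\eta^2U\,(w^{b-1}\otimes w^{a-1}).$$

By Lemma 4.1 this is a polynomial in $\eta^2$ with coefficients in $W$. It begins

$$K_\eta=1+\eta^2\big(bD(|X|^2)-2U\big)+O(\eta^4). \tag{17}$$

Suppose that $K_\eta\notin\mathcal K$ for a sequence $\eta\to0$. By Lemma 3.2 there are functionals $m_\eta$, nonnegative on $\mathcal K$, with $m_\eta(e(x\cdot y))=1$ and $m_\eta(K_\eta)\le0$. The same lemma shows that they are bounded at each point of $W$. As $W$ has countable dimension, a subsequence converges pointwise to a nonzero functional $m$ which is nonnegative on $\mathcal K$.

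Since $m_\eta(1)\ge0$, (17) gives $m(1)=0$ and $m(bD(|X|^2)-2U)\le0$. This contradicts Lemma 4.2.

Hence for small $\eta$ we have $K_\eta=\sum[s_i]$ with every $s_i(o)>0$. Near $o$ the functions $\xi_i=(s_i/w)^b$ are positive. Regarded as functions of the point $P(X)$, they satisfy (2). ∎

Theorems 2.1 to 2.4 give the necessity in the Main Theorem. Theorems 4.1 and 4.2, with Lemma 1.1, give the sufficiency for $p>3$. Interchanging $\xi$ and $v$ in (2) gives it for $p<3/2$.

We close by returning to Mond's problem of minimizing $f(x)+(x^TBx)^{1/2}$ subject to $g(x)\ge0$. Write $B=S_0^TS_0$ with $S_0$ square. For each exponent in part (i) of the Main Theorem, that problem has the same value and the same optimal points $x$ as the following instance of $(P)$:

$$\text{Minimize } f(x)+\|Sz\|_p\quad\text{subject to } g(x)\ge0,\quad Az\ge MS_0x.$$

Here $S$, $A$ and $M$ depend only on $n$ and $p$.

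The excluded interval and the parity conditions depend on leaving $f$ unchanged. For every rational $p>1$, $p\ne2$, Lemma 3.1 gives $\xi(x)\cdot v(y)=1-\varepsilon+\varepsilon\,x\cdot y$ on the whole sphere. As in Lemma 1.1 there is a linear map $(T_0,T)$ on the span $E$ of the $\xi(x)$ which sends $\xi(x)$ to $(1,x)$, and

$$\varepsilon|x|=\min\{\|\zeta\|_p-(1-\varepsilon)T_0\zeta:\zeta\in E,\ T\zeta=x\}.$$

So both restrictions disappear, for rational $p$, if a linear term may be added to the objective.
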